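\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\title{M-estimators of location and scale on Riemannian manifolds:\\ uniqueness for non-convex losses without support conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General uniqueness theorems for M-estimators of location on Riemannian manifolds require a convex loss and, except on Hadamard manifolds, data confined to a small ball. We remove both requirements by estimating a scale together with the location. On every Hadamard space, the joint M-functional is unique for distributions without a dominant atom, provided that the length of the location--scale score increases with the residual. This condition admits redescending losses. For the Student loss with $\nu\ge1$ degrees of freedom, we determine all complete manifolds on which uniqueness always holds. They are the manifolds without cut points on which the Hessian of half the squared distance is at least $(\sqrt{2\nu}+\sqrt{\nu-1})^{-2}$. Finally, on every complete manifold with curvature bounded above and positive injectivity radius, a chordal version of the functional is unique and can tolerate almost one half of arbitrary outliers. It reports a location exactly when a generalized mean resultant length is positive.
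\end{abstract}

\section{Introduction}

A robust estimate of location can support inference only if the quantity it estimates is well defined. Lee and Jung \cite{LJ} studied this question for minimizers of $\int\rho\{d(x,m)\}\,dP(x)$ on a complete Riemannian manifold. They proved existence for continuous monotone losses. Extending \cite{Afsari,LJHuber}, they proved uniqueness when $\rho$ is convex and $P$ is supported in a ball whose radius depends on the curvature and the injectivity radius. They singled out non-convex losses as the difficult remaining case.

Both hypotheses work against robustness: the first excludes redescending losses, and the second excludes distant outliers. Neither can simply be dropped. If $\rho'(t)\to0$ as $t\to\infty$, two atoms on the real line can already produce two minimizers. On a closed manifold, the distributions with non-unique $L_p$ means are dense for every $p>1$ \cite{HL}.

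These negative results concern a loss fixed in advance. In practice, the tuning constant of the loss is fitted to the data, which leads to the following functional.

\begin{definition}\label{def}
Let $P$ be a probability measure on a metric space $(M,d)$, and fix $o\in M$. The location--scale risk associated with a loss $\rho$ is
\[
F(m,\sigma)=\int\big[\rho\{d(x,m)/\sigma\}-\rho\{d(x,o)\}\big]\,dP(x)+\log\sigma ,
\]
and the population M-functional set $E=E(P)$ is the set of minimizers of $F$ on $M\times(0,\infty)$. The sample M-estimator set $E_n$ is obtained by taking for $P$ the empirical measure of $x_1,\dots,x_n$.
\end{definition}

The term $\rho\{d(x,o)\}$ serves only to avoid moment conditions. If $E=\{(m,\sigma)\}$, then $m$ is the unique M-functional in the sense of \cite{LJ} for the loss $\rho(\cdot/\sigma)$.

In Euclidean space, it is classical that fitting a scale can restore uniqueness. Copas \cite{Copas} proved this for the Cauchy likelihood, and Kent and Tyler \cite{KT} for Student likelihoods with a scatter matrix. The Cauchy case is explained by hyperbolic geometry \cite{McC,FR}, and its analogue on spheres is the conformal barycenter \cite{DE,KM}. These results use the symmetries of the sample space. On general manifolds and Hadamard spaces, the population uniqueness theorems known to us assume a convex loss \cite{LJ,Schotz}. On symmetric spaces, non-convex losses have been treated for isotropic densities \cite{ABM}.

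The present article proves three results. Theorem~\ref{thm:had} gives a monotonicity condition that replaces convexity of the loss. Theorem~\ref{thm:exact} identifies exactly the manifolds on which uniqueness then holds, with a sharp threshold for each Student loss. Theorem~\ref{thm:cone} treats every manifold for which the radius in \cite{LJ} is positive, including all compact manifolds, with no restriction on the support.

\section{Existence and uniqueness of location--scale M-functionals}

Manifolds are connected, complete and smooth, of dimension $k\ge1$. A Hadamard space is a complete separable CAT(0) space \cite{BH}. Examples are Hadamard manifolds, such as the positive-definite matrices with the affine-invariant metric, as well as separable Hilbert spaces and phylogenetic tree spaces. The closed ball is written $\bar B_r(p)$.

We impose two conditions on the loss.

\begin{itemize}
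\item[(C1)] $\rho(t)=\int_0^t\psi$, where $\psi$ is continuous and piecewise $C^1$ on $[0,\infty)$, $\psi(0)=0$, and $\chi(t):=t\psi(t)$ is strictly increasing. We write $K=\lim_{t\to\infty}\chi(t)\in(0,\infty]$.
\item[(C2)] For some $\lambda\ge0$, the function $N(t)=\psi(t)^2+\lambda\{\chi(t)-1\}^2$ is strictly increasing.
\end{itemize}

The scores for location and scale are $\psi$ and $\chi-1$. Convexity of $\rho$ says that the first of these does not redescend. Condition (C2) asks this only of the length of the pair.

Strictly convex losses satisfying (C1) meet (C2) with $\lambda=0$. The Huber loss, $\psi(t)=\min(t,c)$ with $c\ge1$, meets it with $\lambda=1/2$. The main non-convex examples are the Student losses
\[
\rho_\nu(t)=\tfrac{\nu+1}{2}\log(1+t^2/\nu),\qquad K=\nu+1 .
\]
With $\lambda=1/\nu$ we get $N=\{1+(\nu-1)\chi\}/\nu$, so (C2) holds for $\nu>1$. The Cauchy loss $\rho_1$ is the boundary case in which $N$ is constant. Barron's losses \cite{Barron}, given by $\psi(t)=t\{1+t^2/(2-\alpha)\}^{\alpha/2-1}$, are non-convex for $0<\alpha<1$ and also satisfy (C2). Indeed, for $\lambda=1/2$ we have $N=\frac12+\chi\cdot(w-1)$, where $w(t)=(1+t^2/2)\psi(t)/t$ increases from $1$.

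The assumptions on the distribution are as follows.

\begin{itemize}
\item[(A1)] Either $K<\infty$, or $\int\rho\{d(x,m)/\sigma\}\,dP(x)<\infty$ for all $m$ and $\sigma$.
\item[(A2)] $P(\{x\})<1-1/K$ for every $x\in M$.
\end{itemize}

Assumption (A2) is the usual restriction on atoms \cite{KT}. If $P(\{x\})>1-1/K$, then $F(x,\sigma)\to-\infty$ as $\sigma\to0$. Under (C2), and for the Cauchy loss, we have $K\ge2$, so (A2) holds whenever all atoms are lighter than $1/2$.

We begin with coercivity, which also yields robustness and continuity.

\begin{proposition}\label{prop}
Let $M$ be a complete separable metric space. Suppose that $\rho$ satisfies (C1) and (C2) or is the Cauchy loss, and that $P$ satisfies (A1) and (A2). Then $F$ is continuous and bounded below, and the following hold.
\begin{enumerate}
\item[(a)] There are $0<\sigma_0<R$ such that $F(m,\cdot)$ is strictly decreasing on $(0,\sigma_0]$ for every $m$, and $F(m,\sigma)\ge\inf F+1$ whenever $\max\{d(o,m),\sigma\}>R$. In particular, $E\neq\emptyset$ if closed balls are compact.
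\item[(b)] Let $K<\infty$ and $0\le\epsilon<1/K$. There is a constant $C=C(\rho,\epsilon)$ such that, if $P\{\bar B_\delta(p)\}\ge1-\epsilon$, then every $(m,\sigma)\in E$ satisfies $d(m,p)\le C\delta$ and $\sigma\le C\delta$.
\item[(c)] Let $K<\infty$, let closed balls be compact, and let $P_j\to P$ weakly. Then $P_j$ satisfies (A2) for large $j$. Any sequence $\theta_j\in E(P_j)$ is relatively compact in $M\times(0,\infty)$, and its limit points lie in $E(P)$.
\end{enumerate}
\end{proposition}

By part (b), a fraction less than $1/K$ of arbitrary outliers moves the location by at most a multiple of the spread of the remaining data. All proofs are deferred to the Appendix.

\begin{theorem}[Uniqueness on Hadamard spaces]\label{thm:had}
Let $M$ be a Hadamard space. Under (C1), (C2), (A1) and (A2), the set $E$ is a singleton, and $F$ has no other local minimizer.
\end{theorem}

We next ask how much geometry is needed. If a manifold $M$ has no cut points, let $\kappa(M)$ be the infimum of the eigenvalues of $\Hess\frac12d(x,\cdot)^2$ at $m$, over all $x,m\in M$. Otherwise put $\kappa(M)=-\infty$. We always have $\kappa(M)\le1$, with equality exactly for Hadamard manifolds. For $\kappa\le1$, the inequality $\kappa(M)\ge\kappa$ says that every geodesic sphere, of any radius $r$, has principal curvatures at least $\kappa/r$.

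\begin{theorem}[The manifolds on which uniqueness holds]\label{thm:exact}
Let $M$ be a Riemannian manifold.
\begin{enumerate}
\item[(a)] For the Student loss $\rho_\nu$ with $\nu\ge1$, the set $E$ is a singleton for every $P$ satisfying (A2) if and only if
\[
\kappa(M)\ \ge\ \kappa_\nu:=\big(\sqrt{2\nu}+\sqrt{\nu-1}\big)^{-2}.
\]
If $\kappa(M)<\kappa_\nu$, some finitely supported $P$ satisfying (A2) has at least two M-functionals.
\item[(b)] The set $E$ is a singleton for all $\rho$ and $P$ satisfying (C1), (C2), (A1) and (A2) if and only if $\kappa(M)\ge1/2$.
\end{enumerate}
In both parts, when the bound on $\kappa(M)$ holds, $F$ has no other local minimizer.
\end{theorem}

For example, $\kappa_1=1/2$ and $\kappa_2=1/9$. Thus the Cauchy functional, which tolerates any fraction of outliers below $1/2$, is unique on every Hadamard manifold, and also on some manifolds with regions of positive curvature. Appendix~\ref{app:ex} shows that the values of $\kappa(M)$ are dense in $(0,1)$, so different values of $\nu$ give different classes of manifolds.

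On a compact manifold, Theorem~\ref{thm:exact} shows that the geodesic distance must be modified. Let the sectional curvature of $M$ be at most $\Delta$ and let $r_{\rm inj}(M)>0$. Choose $c\in(0,\infty)$ with
\begin{equation}\label{eq:c}
\pi c\le\min\{\pi/\sqrt\Delta,\ r_{\rm inj}(M)\},
\end{equation}
where $1/\sqrt\Delta=\infty$ if $\Delta\le0$. Put $\alpha(x,m)=\min\{d(x,m)/c,\pi\}$. For $m\in M$, $r\ge0$ and $\sigma>0$, define
\begin{align*}
G(m,r,\sigma)&=\int\rho\Big(\sigma^{-1}\sqrt{c^2+r^2-2cr\cos\alpha(x,m)}\Big)\,dP(x)+\log\sigma,\\
\bar R(P)&=\sup_{m\in M}\int\cos\alpha(x,m)\,dP(x).
\end{align*}
On the unit sphere with $c=1$, the square root is the Euclidean distance from $x$ to $rm$, and $\bar R(P)$ is the mean resultant length. When $r=0$, the risk does not depend on $m$, and no location is reported.

\begin{theorem}[Uniqueness without a support condition]\label{thm:cone}
Let $M$ be a Riemannian manifold satisfying \eqref{eq:c}, and assume (C1), (C2) and (A2).
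\begin{enumerate}
\item[(a)] $G$ attains its minimum, and all minimizers have the same $(r,\sigma)$. If $\bar R(P)>0$, then $r>0$ and the location $m$ is unique. If $\bar R(P)\le0$, then $r=0$.
\item[(b)] Every local minimizer of $G$ with $r>0$ is the global minimizer.
\item[(c)] Let $K<\infty$ and $\epsilon<1/K$, and let $C$ be as in Proposition~\ref{prop}(b). If $P\{\bar B_\delta(p)\}\ge1-\epsilon$ and $C\delta<c$, then $r>0$ and $d(m,p)\le\pi C\delta/2$.
\item[(d)] If $K<\infty$ and $M$ is compact, then $m$ is a weakly continuous function of $P$ on the open set where (A2) holds and $\bar R(P)>0$.
\end{enumerate}
\end{theorem}

Applying the theorems to empirical measures, which converge weakly to $P$ almost surely, gives the sample versions.

\begin{corollary}[Sample M-estimators]
In the setting of Theorem~\ref{thm:had}, or of Theorem~\ref{thm:exact} with the stated bound on $\kappa(M)$, the set $E_n$ is a singleton whenever each point occurs fewer than $n(1-1/K)$ times in the sample. This covers all samples of $n\ge3$ distinct points. Theorem~\ref{thm:cone} applies to the same samples.

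Let $K<\infty$, and let the observations be independent with a law $P$ satisfying (A2). On manifolds, these sets $E_n$ converge to $E$ almost surely. The location in Theorem~\ref{thm:cone} is strongly consistent if $M$ is compact and $\bar R(P)>0$.
\end{corollary}

\begin{remark}
\begin{enumerate}
\item[(a)] We have $\bar R(P)>0$ if $P$ is supported in an open ball of radius $\pi c/2$. With equality in \eqref{eq:c}, this is the larger of the two radii in \cite{LJ}. The condition also holds if $P\{\bar B_\delta(p)\}\ge1-\epsilon$ with $\delta<\pi c/2$ and $(1-\epsilon)\cos(\delta/c)>\epsilon$, wherever the remaining mass lies.
\item[(b)] The outcome $r=0$ cannot be avoided on a closed manifold. Suppose that a weakly continuous rule assigned a location to every atomless law and obeyed the bound in Theorem~\ref{thm:cone}(c). Applied to the uniform law on $\bar B_\delta(x)$, with $\delta$ small, it would give a map of $M$ homotopic to the identity. Mixing with a fixed law would deform this map to a constant, but $M$ is not contractible. This is the classical obstruction of \cite{EGH}.
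\item[(c)] No loss satisfying (C1) with $K<2$ gives uniqueness, even on $\mathbb R$; compare \cite{KTV} for Student losses. If $K\le1$, then $F$ is strictly increasing in $\sigma$. If $1<K<2$, let $P$ be uniform on the $\delta$-neighborhood of $\{-1,1\}$, with $\delta<1/2$, and omit the centering term from $F$. Then $F(0,\sigma)\ge\rho\{1/(2\sigma)\}+\log\sigma$ is bounded below uniformly in $\delta$, whereas $F(1,\delta)\le\frac12\rho(1)+\frac12\rho(3/\delta)+\log\delta\to-\infty$ as $\delta\to0$. By symmetry, $E$ is not a singleton for small $\delta$.
\end{enumerate}
\end{remark}

\section{Conclusion}

Fitting the scale makes redescending M-estimators on manifolds well defined without symmetry or support conditions. For Student losses, and for the class (C2) as a whole, the required geometry is determined exactly by the single number $\kappa(M)$. On compact manifolds, the chordal risk gives a unique, robust and continuous location whenever $\bar R(P)>0$.

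We do not claim that (C2) is necessary, and we have determined the threshold of an individual loss only in the Student family. Bounded losses such as Tukey's biweight lie outside the theory, since they make $F$ unbounded below. Replacing $\sigma$ by a scatter operator on the tangent space is a natural next problem.

\appendix

\section{Proof of Proposition \ref{prop}}

Throughout the Appendix, we write $\theta=(m,\sigma)$ and
\[
f_x(\theta)=\rho\{d(x,m)/\sigma\}+\log\sigma ,
\]
so that $F(\theta)=\int\{f_x(\theta)-f_x(o,1)\}\,dP(x)$. Replacing $\rho(t)$ by $\rho(\beta t)$ only rescales $\sigma$ and adds a constant to $F$.

\begin{proof}[Proof of Proposition \ref{prop}]
We first control large values of $d(o,m)$ and $\sigma$.

\textbf{Case I ($K<\infty$).} Here $\psi(t)\to0$, so the monotonicity of $N$ forces $\lambda>0$. After rescaling, $\lambda=1$ and $1=N(0)\le N\le(K-1)^2$. In particular $K\ge2$. The lower bound on $N$ gives $\chi(t)\ge2t^2/(1+t^2)$, and hence $\rho(t)\ge\log(1+t^2)$.

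On the hyperbolic upper half-plane, the gradient of $(s,\sigma)\mapsto\rho(|s|/\sigma)+\log\sigma$ has length $\sqrt N\le K-1$. Since $|d(x,m)-d(x,m')|\le d(m,m')$, it follows that
\begin{equation}\label{eq:lip}
|f_x(\theta)-f_x(\theta')|\le(K-1)D,\quad\text{where } \cosh D=\frac{d(m,m')^2+\sigma^2+\sigma'^2}{2\sigma\sigma'}.
\end{equation}
Thus $F$ is finite and continuous.

Suppose that $P\{\bar B_\delta(p)\}\ge1-\epsilon$. Take $\theta'=(p,\delta)$, and assume that $W:=\max\{d(p,m),\sigma\}\ge2\delta$. Then
\[
W/(2\delta)\le e^D\le3W^2/(\sigma\delta).
\]
For $x\in\bar B_\delta(p)$ we have $\sigma^2+d(x,m)^2\ge W^2/4$. Therefore
\[
f_x(\theta)\ge\log\frac{W^2}{4\sigma}\ge\log\delta+D-\log12,\qquad f_x(\theta')\le\log\delta+\rho(1).
\]
Put $C_0=\rho(1)+\log12$. Using \eqref{eq:lip} for the remaining $x$, we get
\[
F(\theta)-F(\theta')\ge(1-\epsilon K)D-C_0 .
\]
The right side is at least $1$ once $W\ge2\delta\exp\{(C_0+1)/(1-\epsilon K)\}$. This proves (b). Taking $p=o$, $\epsilon=1/(2K)$ and $\delta$ large gives the number $R$ in (a).

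\textbf{Case II ($K=\infty$).} The function $F$ is continuous by dominated convergence, because $\rho(s+t)\le\rho(2s)+\rho(2t)$. Also, $\rho(t)-4\log t$ is bounded below. Choose $\delta$ with $P\{\bar B_\delta(o)\}\ge1/2$. Up to additive constants, $F$ is bounded below by $\log\sigma$, and also by $2\log\{d(o,m)-\delta\}-\log\sigma$ when $d(o,m)>\delta$. Hence $F\to\infty$ as $\max\{d(o,m),\sigma\}\to\infty$, which gives $R$.

We now control small $\sigma$. There are $r>0$ and $q<1-1/K$ such that $P\{\bar B_r(m)\}\le q$ for all $m$. Otherwise, there would be balls $\bar B_{1/j}(m_j)$ whose masses have lower limit at least $1-1/K\ge1/2$. By tightness, they eventually meet a fixed compact set. A subsequence of $m_j$ would then converge to an atom violating (A2).

The derivative of $F$ with respect to $\log\sigma$ is
\begin{equation}\label{eq:scale}
1-\int\chi\{d(x,m)/\sigma\}\,dP(x)\ \le\ 1-(1-q)\chi(r/\sigma),
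\end{equation}
which is negative for all $\sigma\le\sigma_0$ if $\sigma_0$ is small. Since $F$ is bounded below on $\bar B_R(o)\times[\sigma_0,R]$, it is bounded below everywhere. This completes (a).

For (c), convergence in the Prokhorov metric shows that the constants $r$, $q$ and $\delta$ above can be chosen to work for $P$ and for all $P_j$ with $j$ large. So (A2) holds for these $P_j$, and all their minimizers lie in one compact set $\bar B_R(o)\times[\sigma_0,R]$. By \eqref{eq:lip}, the integrands defining $F$ are bounded and continuous in $x$, and the risks are equicontinuous. The risks therefore converge uniformly on this set, and (c) follows.
\end{proof}

\section{Auxiliary lemmas and a proof of Theorem \ref{thm:had}}

The risk is generally not convex along geodesics at a fixed scale. We instead let the scale rise and fall while the location moves along a geodesic. For a curve $(s(\tau),\sigma(\tau))$ in $\mathbb R\times(0,\infty)$, write $a=s'/\sigma$ and $b=\sigma'/\sigma$. Given $\mu>0$ and $\lambda\ge0$, we call the curve a \emph{$(\mu,\lambda)$-arc} if
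\begin{equation}\label{eq:arc}
a>0,\qquad a'=\mu ab,\qquad b'=-\lambda a^2 .
\end{equation}
The $(1,1)$-arcs are the hyperbolic semicircles familiar from the Cauchy model \cite{McC,FR}. The sharp constant in Theorem~\ref{thm:exact} for $\nu>1$ comes from arcs with $\mu<1$.

\begin{lemma}\label{lem:arc}
For all $\ell,\sigma_1,\sigma_2>0$, there is a $(\mu,\lambda)$-arc from $(0,\sigma_1)$ to $(\ell,\sigma_2)$.
\end{lemma}

\begin{proof}
If $\lambda=0$, take $\log\sigma$ affine in $\tau$ and $s'$ proportional to $\sigma^{1+\mu}$. If $\lambda>0$, then for every $L>0$ the functions
\[
\sigma=L(\cosh\mu\tau)^{-1/\mu},\qquad a=\sqrt{\mu/\lambda}\,/\cosh\mu\tau,\qquad b=-\tanh\mu\tau
\]
solve \eqref{eq:arc}. By symmetry, assume $\sigma_1\ge\sigma_2$. For $\tau_1\in\mathbb R$, choose $L$ so that $\sigma(\tau_1)=\sigma_1$, and then $\tau_2\ge|\tau_1|$ so that $\sigma(\tau_2)=\sigma_2$. The displacement $\int_{\tau_1}^{\tau_2}\sigma a\,d\tau$ is continuous in $\tau_1$. It tends to $\infty$ as $\tau_1\to-\infty$, because $L\to\infty$. For $\tau_1>0$ it is at most $\sigma_1\int_{\tau_1}^\infty a\,d\tau$, which tends to $0$ as $\tau_1\to\infty$. So it takes the value $\ell$.
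\end{proof}

For Student losses, we use from now on the rescaled form $\rho(t)=\frac{\nu+1}2\log(1+t^2)$. We also record that $\kappa_\nu$ satisfies
\begin{equation}\label{eq:kappa}
\{1+(\nu+1)\kappa_\nu\}^2=8\nu\kappa_\nu,\qquad(\nu+1)\kappa_\nu\le1,
\end{equation}
with equality in the second relation only for $\nu=1$.

\begin{lemma}\label{lem:convex}
Let $M$ be a Riemannian manifold, let $x\in M$, and let $\gamma:\mathbb R\to M$ be a unit-speed geodesic. Along a $(\mu,\lambda)$-arc, put $f(\tau)=f_x(\gamma(s(\tau)),\sigma(\tau))$.
\begin{enumerate}
\item[(a)] Suppose that (C1) holds, (C2) holds with the constant $\lambda$, $\mu=1$, and $\kappa(M)\ge1/2$. Then $f$ is strictly convex.
\item[(b)] Suppose that $\rho$ is the rescaled Student loss with $\nu\ge1$, that $\mu=\lambda=(\nu+1)\kappa_\nu$, and that $\kappa(M)\ge\kappa_\nu$. Then $f$ is convex, and it is not affine unless $x$ lies on $\gamma$.
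\end{enumerate}
\end{lemma}

\begin{proof}
Write $d(s)=d(x,\gamma(s))$. Since $M$ has no cut points, $d$ vanishes at most once and is smooth elsewhere. Where $d>0$, put
\[
z=d/\sigma,\qquad\zeta=\partial_sd,\qquad h=d\,\partial_s^2d .
\]
The radial direction is an eigenvector of $\Hess\frac12d(x,\cdot)^2$ with eigenvalue $1$. Hence
\begin{equation}\label{eq:h}
h\ge\kappa(M)(1-\zeta^2).
\end{equation}

Along the arc, $z'=\zeta a-zb$ and $\zeta'=ha/z$. With $\psi$ and $\chi$ evaluated at $z$,
\begin{equation}\label{eq:first}
f'=\psi\zeta a+(1-\chi)b .
\end{equation}
This function is continuous, and it is locally Lipschitz where $z>0$. It therefore suffices to study $f''$ almost everywhere. At the break points of $\psi$ we use right derivatives. The chain rule then holds almost everywhere, because $z'=0$ at almost every time at which $z$ is a break point.

Using \eqref{eq:arc} and $z\psi'=\chi'-\psi$, we obtain
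\begin{equation}\label{eq:second}
f''=Q(\zeta a,b)+\Big\{\frac{\psi}{z}h+\lambda(\chi-1)(1-\zeta^2)\Big\}a^2,
\end{equation}
where
\[
Q(u,v)=\{\psi'+\lambda(\chi-1)\}u^2-\{2\chi'-(1+\mu)\psi\}uv+z\chi'v^2 .
\]
The determinant of this quadratic form is
\begin{equation}\label{eq:det}
\det Q=\chi'\{\mu\psi+\lambda z(\chi-1)\}-\tfrac14(1+\mu)^2\psi^2 .
\end{equation}
Since $\psi>0$ and $\chi'\ge0$, the inequality $\det Q\ge0$ forces $\chi'>0$. It thus implies that $Q$ is positive semidefinite.

(a) For $\mu=1$, formula \eqref{eq:det} reduces to $\det Q=zN'(z)/2\ge0$. Moreover, $N(z)>N(0)=\lambda$ gives $\psi/z=\psi^2/\chi>\lambda(2-\chi)$. Hence
\[
\frac{\psi}{2z}+\lambda(\chi-1)>\frac{\lambda\chi}2\ge0 .
\]
By \eqref{eq:h} and \eqref{eq:second}, $f$ is convex.

Suppose that $f$ is affine on an interval, which we may shrink so that $z>0$ on it. Both terms in \eqref{eq:second} vanish almost everywhere there. Thus $\zeta$ is constant and equal to $\pm1$, and $N'(z)=0$ almost everywhere. It follows that $N(z(\tau))$ is constant, and so is $z$ by (C2). Now $z'=0$ shows that $b/a=\zeta/z$ is a nonzero constant. But \eqref{eq:arc} gives $(b/a)'=-(\lambda a^2+b^2)/a<0$, a contradiction.

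(b) Here $\psi=(\nu+1)z/(1+z^2)$. Hence $\psi+z(\chi-1)=\nu z$ and $z\chi'=2\psi^2/(\nu+1)$. By \eqref{eq:kappa},
\[
\det Q=\big\{2\nu\kappa_\nu-\tfrac14(1+\lambda)^2\big\}\psi^2=0 .
\]
Furthermore,
\[
\kappa_\nu\frac\psi z+\lambda(\chi-1)=\frac{\lambda\nu z^2}{1+z^2}>0 .
\]
So $f''\ge0$. If $x$ is not on $\gamma$, then $\zeta^2<1$ everywhere, and $f''>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:had}]
We claim that any two distinct points $\theta_0=(m,\sigma)$ and $\theta_1=(m',\sigma')$ are joined by a continuous path $\theta_\tau$ whose location traces the geodesic from $m$ to $m'$ and which satisfies
\begin{equation}\label{eq:chord}
F(\theta_\tau)<(1-\tau)F(\theta_0)+\tau F(\theta_1),\qquad0<\tau<1 .
\end{equation}

If $m=m'$, interpolate $\log\sigma$ linearly. The left side of \eqref{eq:scale} is strictly increasing in $\sigma$ because $P\neq\delta_m$, and \eqref{eq:chord} follows.

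If $\ell=d(m,m')>0$, let $\gamma:[0,\ell]\to M$ be the geodesic from $m$ to $m'$. By Lemma~\ref{lem:arc}, there is a $(1,\lambda)$-arc from $(0,\sigma)$ to $(\ell,\sigma')$. Increasing affine changes of time preserve \eqref{eq:arc}, so we may parametrize it by $[0,1]$. Put $\theta_\tau=(\gamma(s(\tau)),\sigma(\tau))$.

Given $x\in M$, choose $\bar x\in\mathbb R^2$ at distance $d(x,m)$ from $(0,0)$ and at distance $d(x,m')$ from $(\ell,0)$. The CAT(0) inequality states that $d(x,\gamma(s))\le|\bar x-(s,0)|$. Since $\rho$ is increasing, $f_x(\theta_\tau)$ is at most the corresponding planar function, with equality at $\tau=0$ and $\tau=1$. The planar function is strictly convex by Lemma~\ref{lem:convex}(a). Integrating in $x$ proves \eqref{eq:chord}.

By \eqref{eq:chord}, there is at most one minimizer, and every local minimizer is global. For existence, let $0<\eta<1$ and consider
\[
S_\eta=\{m:\ F(m,\sigma)\le\inf F+\eta\text{ for some }\sigma>0\}.
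\]
By Proposition~\ref{prop}(a), this set is bounded and $\sigma$ may be restricted to $[\sigma_0,R]$. Hence $S_\eta$ is closed, and it is convex by \eqref{eq:chord}. In a Hadamard space, a nested family of nonempty bounded closed convex sets has a common point \cite[Proposition 2.1.16]{Bacak}. At such a point $m$, the minimum of $F(m,\cdot)$ over $[\sigma_0,R]$ equals $\inf F$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}

By the Hopf--Rinow theorem and Proposition~\ref{prop}(a), $E$ is nonempty in every case considered.

\begin{proof}[Proof of sufficiency]
For part (b), Lemma~\ref{lem:convex}(a) applies directly on $M$ and gives \eqref{eq:chord}.

For part (a), Lemmas~\ref{lem:arc} and~\ref{lem:convex}(b) show that any two points with different locations are joined by a path along which $F$ is convex. At a fixed location, $F$ is strictly convex in $\log\sigma$. So every local minimizer is global, and two distinct minimizers must have different locations.

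Suppose that two such minimizers exist, and let $\gamma$ be the geodesic through their locations. Along the arc joining them, $F$ is constant, so $f_x$ is affine for $P$-almost every $x$. Thus $P$ is concentrated on $\gamma$, which is an isometric copy of $\mathbb R$. If $\nu>1$, this contradicts Theorem~\ref{thm:had} for $\mathbb R$.

If $\nu=1$, the arc has the form $s=s_0+L\tanh\tau$, $\sigma=L/\cosh\tau$. For $x=\gamma(y)$ we compute
\[
e^{f_x}=\frac{(s_0+L-y)^2e^{\tau}+(s_0-L-y)^2e^{-\tau}}{2L}.
\]
So $f_x$ is affine only for $y=s_0\pm L$. Then $P$ has an atom of mass at least $1/2$, contrary to (A2).
\end{proof}

\begin{proof}[Proof of necessity]
Since $\kappa_\nu\to1/2$ as $\nu\downarrow1$, it suffices to treat part (a). Let $\mathcal P$ be the convex set of finitely supported laws satisfying (A2). Suppose that every $P\in\mathcal P$ has a unique minimizer $T(P)\in\Theta:=M\times(0,\infty)$. By Proposition~\ref{prop}(c), $T$ is continuous. We show in three steps that $\kappa(M)\ge\kappa_\nu$.

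\textbf{Step 1: $M$ has no cut points.} This step adapts the cut-locus argument of \cite{LB,HL}. Suppose that $m_0$ and $w$ are joined by two minimizing geodesics. Choose $\eta>0$ with $3\eta$ less than the injectivity radius at $m_0$, a unit vector $e\in T_{m_0}M$, and $\delta\in(0,\eta)$. Put $\epsilon=1/(2K)$. For $y\in T_{m_0}M$ with $|y|\le\eta$, let $P_y\in\mathcal P$ give mass $\epsilon$ to $w$ and mass $(1-\epsilon)/3$ to each of the points $\Exp_{m_0}(y+j\delta e)$, $j=-1,0,1$.

Let $m(y)$ be the location of $T(P_y)$. By Proposition~\ref{prop}(b), $m(y)$ is within $O(\delta)$ of $\Exp_{m_0}(y)$, uniformly in $y$. For small $\delta$, the continuous map $y\mapsto y-\Log_{m_0}m(y)$ therefore sends the ball $|y|\le\eta$ into itself. Brouwer's theorem gives a point $y$ with $m(y)=m_0$.

For any $x$, the first variation formula gives the one-sided derivative of $d(x,\cdot)^2$ at $m_0$ in a direction $v$ as
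\[
-2\max\{\langle v,\xi\rangle:\ \Exp_{m_0}\xi=x,\ |\xi|=d(x,m_0)\}.
\]
The sum of the derivatives in the directions $v$ and $-v$ is nonpositive. It is negative when $x=w$ and $v$ is the difference of two distinct such vectors $\xi$. Hence, at every scale, the risk of $P_y$ decreases from $m_0$ in one of these two directions. This contradicts $m(y)=m_0$.

The points joined to a given point by at least two minimizing geodesics are dense in its cut locus \cite{Bishop}. So all cut loci are empty. In particular, $M$ is diffeomorphic to $\mathbb R^k$, and $f_x(\theta)$ is smooth in $(x,\theta)$.

\textbf{Step 2: if $P\in\mathcal P$ and $\theta$ is a stationary point of its risk, then $\theta=T(P)$.} This is an analogue of Motzkin's theorem on unique nearest points. Call $(P,\theta)$ \emph{regular} if $P\in\mathcal P$, $\theta$ is stationary for $P$, and the differentials $df_x(\theta)$ at the atoms $x$ of $P$ span $T^*_\theta\Theta$. Consider a path of regular pairs
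\[
(P_s,\theta_s),\qquad P_s=\textstyle\sum_{i=1}^np_i(s)\delta_{x_i(s)},\qquad s\in[0,1],
\]
with $p_i$, $x_i$ and $\theta_s$ continuous in $s$. Extend it as a constant beyond each endpoint. We claim that if $T(P_s)=\theta_s$ for one $s$, then the same holds for all $s$.

The set of such $s$ is closed. To see that it is open, let $s_0$ belong to it. By regularity, there is a $(k+1)$-dimensional space $Y$ of vectors $y\in\mathbb R^n$, with $\sum y_i=0$ and with $y_i=0$ whenever $p_i(s_0)=0$, on which the map
\begin{equation}\label{eq:linear}
y\mapsto\textstyle\sum_iy_i\,df_{x_i(s)}(\theta)
\end{equation}
is injective at $(s,\theta)=(s_0,\theta_{s_0})$. Here the constraint $\sum y_i=0$ costs nothing, since by stationarity we may subtract a multiple of $p(s_0)$ from $y$. The map stays injective for nearby $(s,\theta)$.

For $(s,y)$ near $(s_0,0)$, the law $P_{s,y}=P_s+\sum y_i\delta_{x_i(s)}$ belongs to $\mathcal P$. The map $(s,y)\mapsto(s,T(P_{s,y}))$ is continuous. It is injective near $(s_0,0)$, because the stationarity equation at $T(P_{s,y})$ determines $y$ through \eqref{eq:linear}. By invariance of domain, its image contains $(s,\theta_s)$ for all $s$ near $s_0$. As $\theta_s$ is also stationary for $P_s$, the corresponding $y$ is zero. This proves the claim.

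Fix a continuous orthonormal frame $e_1,\dots,e_k$ on $M$, and numbers $t_1,t_2$ with $\chi(t_1)=1/2$ and $\chi(t_2)=3/2$. For $\theta=(m,\sigma)$, let $U_\theta$ be the uniform law on the $4k$ points $\Exp_m(\pm\sigma t_je_i)$. In the frame $(\sigma e_1,\dots,\sigma e_k,\sigma\partial_\sigma)$, their differentials are $(\mp\psi(t_j)e_i,\,1-\chi(t_j))$. These sum to zero and span, so $(U_\theta,\theta)$ is regular.

Take any $P_0\in\mathcal P$, and put $P_1=(1-\epsilon)P_0+\epsilon U_{T(P_0)}$ and $\theta_1=T(P_1)$. For small $\epsilon>0$, the pair $(P_1,\theta_1)$ is regular, by the continuity of $T$. The claim, applied to the segment from $P_1$ to $U_{\theta_1}$, gives $T(U_{\theta_1})=\theta_1$. Applied to paths of pairs $(U_\theta,\theta)$, it then gives $T(U_\theta)=\theta$ for every $\theta$.

Finally, let $\theta$ be stationary for $P\in\mathcal P$. The pairs $((1-s)U_\theta+sP,\theta)$ are regular for $s<1$, so $T((1-s)U_\theta+sP)=\theta$. Letting $s\to1$ gives $T(P)=\theta$.

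\textbf{Step 3: a stationary point that is not a minimizer.} Suppose that $\Hess\frac12d(w,\cdot)^2$ has an eigenvalue $H<\kappa_\nu$ at $m$, with unit eigenvector $e$. Since $H<1$, we have $w\ne m$, and $e$ is orthogonal to the unit vector $u$ pointing from $m$ to $w$.

Fix $V\in(0,1)$ and put $t=V^{-1/2}$, so that $\chi(t)=(\nu+1)/(1+V)>1$. For large $\sigma$, put $z=d(w,m)/\sigma$, and define $p\in(0,1)$ and $\beta\in(0,\pi/2)$ by
\[
p\chi(z)+(1-p)\chi(t)=1,\qquad p\psi(z)=(1-p)\psi(t)\sin\beta .
\]
Let $P$ give mass $p$ to $w$ and mass $(1-p)/2$ to each of the points
\[
x_\pm=\Exp_m\{\sigma t(\pm e\cos\beta-u\sin\beta)\}.
\]
The two equations say that $(m,\sigma)$ is stationary for $P$. As $\sigma\to\infty$, we have $p\to(\nu-V)/(\nu+1)$ and $\beta=O(1/\sigma)$. All three limiting masses are less than $\nu/(\nu+1)$, so $P\in\mathcal P$ for large $\sigma$.

Keep $\sigma$ fixed and move $m$ along the geodesic in the direction $e$. In the notation of Lemma~\ref{lem:convex}, an atom $x$ at standardized distance $z_x$ has
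\[
\sigma^2\partial_s^2f_x=\psi'(z_x)\zeta^2+\psi(z_x)h/z_x .
\]
For $x=w$, we have $\zeta=0$, $h=H$ and $\psi(z)/z\to\nu+1$. For $x=x_\pm$, we have $\zeta^2=\cos^2\beta\to1$.

To bound $h$ for $x_\pm$, let $x'$ be the point at distance $1$ from $m$ on the geodesic to $x_\pm$. Then $d(x_\pm,\cdot)\le d(x_\pm,x')+d(x',\cdot)$, with equality at $m$. So $\Hess d(x_\pm,\cdot)\le\Hess d(x',\cdot)$ at $m$. The latter form annihilates the radial direction, and it is bounded by a constant $C_m$ because $x'$ ranges over a compact sphere. Hence $h\le C_m\sigma t\sin^2\beta\to0$.

Since $\psi'(t)=(\nu+1)V(V-1)/(1+V)^2$, we conclude that
\begin{equation}\label{eq:saddle}
\limsup_{\sigma\to\infty}\sigma^2\partial_s^2F\le(\nu-V)H-\frac{V(1-V)}{1+V}.
\end{equation}
If $\nu=1$, then $H<1/2$, and the right side is negative for $V$ close to $1$. If $\nu>1$, then \eqref{eq:kappa} gives
\[
\kappa_\nu(\nu-V)(1+V)-V(1-V)=(1-\kappa_\nu)(V-V_\nu)^2,\qquad V_\nu=\sqrt{\frac{\nu\kappa_\nu}{1-\kappa_\nu}}<1 .
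\]
So the right side of \eqref{eq:saddle} is negative for $V=V_\nu$. In both cases, for large $\sigma$, the stationary point $(m,\sigma)$ is not a minimizer. This contradicts Step 2.
\end{proof}

\section{Proof of Theorem \ref{thm:cone}}

\begin{proof}[Proof of Theorem \ref{thm:cone}]
By \eqref{eq:c}, the manifold $(M,d/c)$ has curvature at most $1$. Points at distance less than $\pi$ in it are joined by a unique minimizing geodesic, which depends continuously on its endpoints. It is therefore CAT(1) \cite[II.1A.6 and II.4.9]{BH}.

Let $X$ be its Euclidean cone. This is $M\times[0,\infty)$, with $M\times\{0\}$ collapsed to a point $0$, and with
\[
d_X\{(x,r'),(m,r)\}^2=r'^2+r^2-2rr'\cos\alpha(x,m).
\]
By Berestovskii's theorem, the cone over a complete CAT(1) space is a complete CAT(0) space \cite[I.5.9 and II.3.14]{BH}. Up to an additive constant, $G$ is the risk on $X$ of the image of $P$ under the injection $x\mapsto(x,c)$. This image has bounded support and satisfies (A2). Theorem~\ref{thm:had} gives a unique minimizer in $X\times(0,\infty)$, and it also gives (b).

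It remains to decide when the minimizer lies over $0$. Define $t_*$ by $\chi(t_*)=1$. All data points are at distance $c$ from $0$, so the best scale there is $\sigma_*=c/t_*$. The right derivative of $G(m,r,\sigma_*)$ at $r=0$ is
\[
-\frac{\psi(t_*)}{\sigma_*}\int\cos\alpha(x,m)\,dP(x).
\]
If $\bar R(P)>0$, this is negative for some $m$, so the minimizer has $r>0$.

Suppose instead that $\bar R(P)\le0$, and take any $(m,r,\sigma)$ with $r>0$. Follow a $(1,\lambda)$-arc from $(0,\sigma_*)$ to $(r,\sigma)$ along the ray $s\mapsto(m,s)$. The distance from $(x,c)$ to $(m,s)$ equals the planar distance from $(c\cos\alpha,c\sin\alpha)$ to $(s,0)$, where $\alpha=\alpha(x,m)$. By Lemma~\ref{lem:convex}(a), each $f_x$ is strictly convex along the arc. By \eqref{eq:first}, its initial slope is $-a\psi(t_*)\cos\alpha(x,m)$, and this has nonnegative integral. Hence $G(m,r,\sigma)>G(m,0,\sigma_*)$, which completes (a).

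For (c), note that $x\mapsto(x,c)$ does not increase distances. Proposition~\ref{prop}(b) on $X$ therefore gives $d_X\{(m,r),(p,c)\}\le C\delta<c$. This forces $r>0$, $\alpha(p,m)<\pi/2$ and $c\sin\alpha(p,m)\le C\delta$. Hence $d(m,p)=c\,\alpha(p,m)\le\pi C\delta/2$.

For (d), closed balls of $X$ are compact when $M$ is compact, so Proposition~\ref{prop}(c) applies. The condition $\bar R(P)>0$ is open because $\bar R$ is a supremum of weakly continuous functions.
\end{proof}

\section{Surfaces with intermediate values of $\kappa(M)$}\label{app:ex}

The following surfaces are of the kind introduced by Gulliver \cite{Gulliver}. Let $0<\eta<r_*$ and $2r_*+\eta<\pi/2$. Take a smooth metric $dr^2+\phi(r)^2d\vartheta^2$ on $\mathbb R^2$ whose curvature $\mathcal K$ is at most $1$, equals $1$ for $r\le r_*-\eta$, and equals $-\eta^{-2}$ for $r\ge r_*$. With $g(t)=t\cot t$, we show that
\[
g(2r_*+\eta)\le\kappa(M)\le g(2r_*-2\eta).
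\]
Letting $\eta\to0$ and varying $r_*$ then gives a dense set of values in $(0,1)$.

By comparison, $\phi'/\phi\ge\cot r$ for $r\le r_*$, and hence $\phi'>0$ everywhere. So $r$ is convex along geodesics, and each geodesic meets the disc $r\le r_*$ in an interval. On this interval, $y=\cos r$ satisfies $y''+y\le0$ and $\cos r_*\le y\le1$. The interval has length at most $2r_*$. Otherwise, at the midpoint of a subinterval of length $\ell\in(2r_*,\pi)$, we would have $y\ge\cos r_*/\cos(\ell/2)>1$.

Along a geodesic starting at $x$, the non-radial eigenvalue of $\Hess\frac12d(x,\cdot)^2$ is $tu(t)$, where $u'=-u^2-\mathcal K$ and $u(t)\sim1/t$ at $0$. Until the first time $t_0$ at which the geodesic is in the disc, $u(t)=\eta^{-1}\coth(t/\eta)\ge\max(1/t,1/\eta)$. So $\beta:=\operatorname{arccot}u(t_0)\le\min(t_0,\eta)$, with $\beta=0$ if $t_0=0$. Inside the disc, $u(t)\ge\cot(t-t_0+\beta)$, and thus $tu(t)\ge g(2r_*+\eta)$. After the geodesic leaves the disc, $(tu)'=u(1-tu)-t\mathcal K>0$ whenever $0<tu\le1$, so this bound persists.

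In particular, there are no conjugate points, and hence no cut points since $M$ is simply connected. This proves the lower bound. The upper bound follows by taking a diameter of the disc $r\le r_*-\eta$.

\end{document}
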